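\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Jb}{\bar J}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Well-posedness without noise or smoothness for the mean-field equations of randomly connected neural populations with nondegenerate Gaussian initial conditions}
\author{Claude}
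\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the non-Markovian mean-field equations of multi-population neural networks with Gaussian synaptic weights and linear synaptic filters. Faugeras, Touboul and Cessac proved that they are well-posed in finite time when the initial condition is a nondegenerate Gaussian, the firing-rate functions are smooth and bounded, and the noise is nondegenerate. We keep the first hypothesis and remove the other two simultaneously. The rate functions may be any locally square-integrable functions with at most linear growth in local quadratic mean. The noise may vanish, provided that each population receives random weights from a population whose rate function is not affine. The solution is then unique, the natural iteration converges to it faster than any geometric sequence, and it is stable under smoothing of the rate functions and addition of small noise. For bounded measurable rate functions it is the limit of networks of $N$ neurons whose noise amplitude tends to zero more slowly than $N^{-1/4}$. Two examples show that uniqueness can fail if the condition on the initial law or the condition on the weights is dropped.

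\medskip
{\noindent \bf Keywords:} mean-field analysis, random connectivities, multi-population networks, discontinuous firing rates, Gaussian processes, zero-noise limit.

\section{Introduction}

Mean-field equations replace a large assembly of neurons by one representative neuron per population. When the synaptic weights fluctuate on the scale $N^{-1/2}$, this neuron is driven by a Gaussian field whose covariance is determined by the two-time statistics of the firing rates. The resulting equation is implicit and involves the whole past. Before using it, one needs to know that it determines a single process.

The approach goes back to Amari \cite{amari} and to Sompolinsky, Crisanti and Sommers \cite{scs}. Ben Arous and Guionnet \cite{bag} made it rigorous for spin glasses. For several populations of neurons, Faugeras, Touboul and Cessac \cite[Section 3]{ftc} proved existence, uniqueness and convergence of an iterative scheme on every finite time interval. They assumed a nondegenerate Gaussian initial condition, bounded rate functions with bounded derivatives, and nondegenerate noise on every state variable.

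The later results of which we are aware rely on noise, on smoothness, or on both. With noise, Cabana and Touboul \cite{ct} established large deviations for several populations with delays. Faugeras and Tanr\'e \cite{ft} gave a constructive proof of uniqueness for noisy neurons with a bounded continuous rate function. Touboul \cite{touboul} recently proved convergence of noisy networks with sub-Gaussian weights and bounded Lipschitz rates, and surveys the field. Arnese and Hu \cite{ah} obtained rates of convergence for noisy spins with linear interaction. Without noise, linear interactions are treated in \cite{fst}. Celentano, Cheng and Montanari \cite{ccm} proved well-posedness and convergence for a related class of noise-free flows whose nonlinearity is Lipschitz with Lipschitz Jacobian.

These results leave out the noise-free network of threshold units, whose rate function is the Heaviside function. They also leave out the noise-free networks with rates $x_+^\nu$, $\nu<1$, whose mean-field equations are used in physics \cite{ks}. The difficulty is visible in \cite{ftc}. The proof there integrates, over pairs of times $(s,t)$, the inverse square root of the determinant of the covariance of the potentials at $s$ and $t$. Noise makes this determinant at least of order $|t-s|$. Without noise it is $O(|t-s|^2)$ and the integral diverges. For a smooth rate function the singularity can be avoided by differentiating the rate function, which is not possible for a rough one.

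We prove that neither noise nor any smoothness is needed. Our main result, Theorem \ref{thm:main}, gives well-posedness on every finite time interval for all locally square-integrable rate functions of at most linear growth in local quadratic mean. As in \cite{ftc}, the initial condition is a nondegenerate Gaussian. Each population must receive either a nondegenerate white-noise current or random weights from a population with a non-affine rate function. Local square integrability is the least one can ask, since without it the variance of the firing rate is infinite.

The proof has two steps. We first show that the random weights keep the two-time distributions of any solution nondegenerate, on exactly the scale on which a change of the interaction field can perturb them. We then split each rate function into a smooth part and a part that is small in $L^2$. The first contributes a term of Gronwall type. By the first step, the second contributes a term with a small Lipschitz constant.

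Section \ref{sec:model} presents the equations. Section \ref{sec:main} proves that they are well-posed. Section \ref{sec:network} shows that, for bounded rate functions, their solution is the limit of finite networks with slowly vanishing noise. Section \ref{sec:examples} gives the examples of non-uniqueness. Three technical lemmas are proved in the appendices.

\section{Mean-field equations for multi-population networks}\label{sec:model}

\subsection{The general model}

We use the voltage-based model of \cite{ftc} on an interval $[0,T]$. There are $P$ populations. The state of a neuron is a vector of $\R^k$ whose first coordinate is the membrane potential, and $e_1,\dots,e_k$ is the canonical basis. The synaptic filter of population $\alpha$ is a linear differential operator of order $k$, with companion matrix $L_\alpha(t)$:
\[
(L_\alpha(t)x)_l=x_{l+1}\quad(l<k),\qquad (L_\alpha(t)x)_k=-\sum_{l=1}^k b_{l\alpha}(t)x_l .
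\]
The rate function of population $\alpha$ is $S_\alpha:\R\to\R$. The weights from a population $\beta$ of $N_\beta$ neurons to population $\alpha$ are independent Gaussian variables with mean $\Jb_{\alpha\beta}/N_\beta$ and variance $\sigma_{\alpha\beta}^2/N_\beta$.

The mean-field equations are, for $\alpha=1,\dots,P$,
\begin{equation}\label{eq:mfe}
dX_\alpha=\big(L_\alpha(t)X_\alpha+(U_\alpha(t)+I_\alpha(t))e_k\big)dt+F_\alpha(t)\,dW_\alpha,\qquad X_\alpha(0)=Z_\alpha,\qquad V_\alpha=e_1\cdot X_\alpha .
\end{equation}
Here $I_\alpha$ is a deterministic current, $F_\alpha(t)$ is a $k\times k$ matrix, and the $W_\alpha$ are independent $k$-dimensional Brownian motions, independent of $Z=(Z_\alpha)$. The effective interaction processes $U_\alpha$ are Gaussian, independent of each other and of $(Z,W)$, with
\begin{equation}\label{eq:U}
\E U_\alpha(t)=\sum_\beta \Jb_{\alpha\beta}m_\beta(t),\qquad
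\operatorname{Cov}(U_\alpha(s),U_\alpha(t))=\sum_\beta\sigma_{\alpha\beta}^2\Delta_\beta(s,t).
\end{equation}
The system is closed by
\begin{equation}\label{eq:closure}
m_\beta(t)=\E S_\beta(V_\beta(t)),\qquad \Delta_\beta(s,t)=\E\big[S_\beta(V_\beta(s))S_\beta(V_\beta(t))\big].
\end{equation}
A \emph{solution} is a continuous process satisfying \eqref{eq:mfe}--\eqref{eq:closure} with $\sup_t\Delta_\beta(t,t)<\infty$ for all $\beta$. Uniqueness means uniqueness in law.

\subsection{The fixed-point formulation}

\begin{definition}
Let $\Theta$ be the set of families $\theta=(m_\beta,\Delta_\beta)_{\beta\le P}$ of bounded Borel functions on $[0,T]$ and $[0,T]^2$ such that $\Delta_\beta$ is symmetric and $\iint w(u)w(v)\Delta_\beta(u,v)\,du\,dv\ge0$ for all bounded Borel $w$. Set
\[
\norm{\theta}_t=\max_\beta\ \sup_{u,v\le t}\ \max\big(|m_\beta(u)|,|\Delta_\beta(u,v)|\big),
\]
and let $\norm{\theta}_{L^1}$ be the sum of the $L^1$ norms of the components.
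\end{definition}

For $\theta\in\Theta$ let $X^\theta$ be the process defined by \eqref{eq:mfe} and \eqref{eq:U}. Only the integrals $\int wU_\alpha$ enter its definition, and these form a well-defined Gaussian family. If $\theta$ is continuous, $U_\alpha$ can be realized as a mean-square continuous process. Let $\Phi_\alpha(t,u)$ be the resolvent of $L_\alpha$ and put
\[
\gamma_\alpha(t)=\Phi_\alpha(t,0)^Te_1,\qquad g_\alpha(t,u)=e_1^T\Phi_\alpha(t,u)e_k\,\mathbf 1_{u\le t},\qquad
\Xi_\alpha(t)=\int_0^te_1^T\Phi_\alpha(t,u)F_\alpha(u)\,dW_\alpha(u).
\]
Then the potential is a sum of three independent terms:
\begin{equation}\label{eq:V}
V^\theta_\alpha(t)=\gamma_\alpha(t)\cdot Z_\alpha+\int_0^Tg_\alpha(t,u)\big(U_\alpha(u)+I_\alpha(u)\big)du+\Xi_\alpha(t).
\end{equation}
We denote by $\G\theta$ the family of right-hand sides of \eqref{eq:closure} computed from $V^\theta$. The solutions are exactly the processes $X^\theta$ with $\G\theta=\theta$. Iterating $\G$ amounts to iterating the map $\mathcal F_k$ of \cite{ftc}.

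\subsection{Examples}

The Simple Model has $k=1$ and $L_\alpha=-1/\tau_\alpha$. With $P=1$, $\Jb=0$ and $F=I=0$ it is the model of \cite{scs}. For $\sigma\ne0$ and a nondegenerate Gaussian initial condition, our theorem applies to it with $S(x)$ equal to $\operatorname{sign}x$, to $x_+^\nu$ for $0<\nu\le1$, to $|x|^{-1/4}$, or to the indicator function of a Cantor set of positive measure.

The Jansen--Rit model, in the form given in \cite{ftc}, has $P=3$ and $k=2$. The theorem applies to it without noise, for any non-affine rate function of admissible growth, when $\sigma_{21}$, $\sigma_{31}$ and one of $\sigma_{12},\sigma_{13}$ are nonzero.

\section{Existence and uniqueness of solutions in finite time}\label{sec:main}

\begin{Assump}\label{ass}\
\begin{enumerate}
\item The functions $b_{l\alpha}$ are continuous, and $I_\alpha$, $F_\alpha$ are bounded and Borel.
\item Each $S_\alpha$ is Borel, and $\norm{S_\alpha}_*^2:=\sup_{n\in\mathbb Z}\frac1{1+n^2}\int_n^{n+1}S_\alpha(x)^2dx<\infty$.
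\item $Z$ is Gaussian, and each $Z_\alpha$ has an invertible covariance matrix.
\item For each $\alpha$, at least one of the following holds:
\begin{enumerate}
\item there is $\beta$ such that $\sigma_{\alpha\beta}\neq0$ and $S_\beta$ is not almost everywhere equal to an affine function;
\item there is $\lambda>0$ such that $|F_\alpha(t)^Tx|\ge\lambda|x_k|$ for all $t\in[0,T]$ and $x\in\R^k$.
\end{enumerate}
\end{enumerate}
\end{Assump}

We refer to these as conditions 1--4. In the setting of \cite{ftc} every population satisfies 4(b). Condition 4(a) allows $F_\alpha=0$. Conditions 1--3 are in force throughout this section. The letters $K$ and $c$ denote positive constants that may change from line to line. A Gaussian vector is called nondegenerate if its covariance matrix is invertible.

\subsection{Gaussian estimates}

Since $\gamma_\alpha$ is continuous and does not vanish, there is $q_0>0$ such that
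\begin{equation}\label{eq:q0}
\Var V_\alpha^\theta(t)\ge \Var(\gamma_\alpha(t)\cdot Z_\alpha)\ge q_0\qquad\text{for all }\theta,\alpha,t.
\end{equation}
Put $M(\theta,t)=\max_\beta\sup_{u,v\le t}\max(m_\beta(u)^2,|\Delta_\beta(u,v)|)$. The next lemma is proved in Appendix \ref{app:bounds}.

\begin{lemma}\label{lem:bounds}
If $Y$ is Gaussian with mean $\mu$ and variance $q\ge q_0$, then $\E S(Y)^2\le K\norm{S}_*^2(1+\mu^2+q)$, where $K$ depends only on $q_0$. Moreover there is $K_0>0$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{eq:apriori}
M(\G\theta,t)\le K_0\Big(1+\int_0^tM(\theta,u)\,du\Big).
\end{equation}
\end{lemma}

For $A\ge K_0$ define the convex set
\[
\Theta_A=\{\theta\in\Theta:\ M(\theta,t)\le Ae^{K_0t}\text{ for all }t\le T\}.
\]
By \eqref{eq:apriori}, $\G$ maps $\Theta_A$ into itself. Every element of $\Theta$ lies in some $\Theta_A$, and by Gronwall's lemma every fixed point lies in $\Theta_{K_0}$.

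Fix $A\ge K_0$. Uniformly on $\Theta_A$ we have $\E|X^\theta(t)-X^\theta(s)|^2\le K|t-s|$. As the processes are Gaussian, the fourth moments of the increments are at most $K|t-s|^2$. By Kolmogorov's criterion the $X^\theta$ have continuous versions, and their laws are uniformly tight. Hence, on $\Theta_A$, convergence of the means and covariances implies convergence in law in $C([0,T],\R^{kP})$.

Choose $R$ bounding $|\E V^\theta_\alpha(t)|$ and $\Var V_\alpha^\theta(t)$ on $\Theta_A$. Let $\cH$ be the Hilbert space with norm
\[
[f]^2=\int_\R f(x)^2e^{-x^2/4R}\,dx .
\]
It contains the constants and the $S_\alpha$, and $C_c^\infty$ is dense in it. If $Y$ is Gaussian with $|\E Y|\le R$ and $q_0\le\Var Y\le R$, its density is at most $K(1+x^2)^{-1}e^{-x^2/4R}$. Therefore
\begin{equation}\label{eq:weight}
\E\big[f(Y)^2(1+Y^2)\big]\le K[f]^2 .
\end{equation}

Let $\cP$ be the compact convex set of pairs $\pi=(\mu,\Sigma)$, where $\mu\in[-R,R]^2$ and $\Sigma$ is a positive semidefinite $2\times2$ matrix with diagonal entries in $[q_0,R]$. Define
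\[
H(f_1,f_2;\pi)=\E[f_1(Y_1)f_2(Y_2)],\qquad (Y_1,Y_2)\sim\mathcal N(\mu,\Sigma).
\]
By \eqref{eq:weight} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Hbound}
|H(f_1,f_2;\pi)|\le K[f_1][f_2].
\end{equation}
The components of $\G\theta$ are $H(1,S_\alpha;\pi)$ and $H(S_\alpha,S_\alpha;\pi)$, where $\pi$ is the parameter of $(V_\alpha^\theta(s),V^\theta_\alpha(t))$.

The following lemma is proved in Appendix \ref{app:gauss}. Its last part is a version, for products of $L^2$ functions, of the familiar bound on the total variation distance between Gaussian laws (see \cite{dmr}).

\begin{lemma}\label{lem:gauss}
Let $f_1,f_2\in\cH$.
\begin{enumerate}
\item[(i)] If $f_1,f_2\in C_c^\infty$, then $H(f_1,f_2;\cdot)$ is Lipschitz on $\cP$.
\item[(ii)] In general, $H(f_1,f_2;\cdot)$ is uniformly continuous on $\cP$.
\item[(iii)] Let $\pi=(\mu,\Sigma)$ and $\pi'=(\mu',\Sigma')$ be in $\cP$, with $\Sigma$ invertible. Suppose that for all $a\in\R^2$
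\begin{equation}\label{eq:relative}
|a\cdot(\mu'-\mu)|\le\delta\,(a^T\Sigma a)^{1/2},\qquad |a^T(\Sigma'-\Sigma)a|\le\delta\,a^T\Sigma a .
\end{equation}
Then $|H(f_1,f_2;\pi')-H(f_1,f_2;\pi)|\le K\delta[f_1][f_2]$, where $K$ depends only on $q_0$ and $R$.
\end{enumerate}
\end{lemma}

\subsection{Existence of a solution}

\begin{proposition}\label{prop:exist}
On $\Theta_A$ the map $\G$ is uniformly continuous from $\norm{\cdot}_{L^1}$ to $\norm{\cdot}_T$, and its image is an equicontinuous family. It has at least one fixed point.
\end{proposition}

\begin{proof}
By \eqref{eq:U} and \eqref{eq:V}, the means and covariances of $V^\theta$ and $V^{\theta'}$ differ by at most $K\norm{\theta-\theta'}_{L^1}$. They are equicontinuous in the time variables by the bound on the increments. Lemma \ref{lem:gauss}(ii) gives the first two claims. The continuous elements of $\Theta_A$ form a nonempty closed bounded convex set for $\norm{\cdot}_T$. By the Arzel\`a--Ascoli theorem, $\G$ maps this set into a compact subset of itself. Schauder's theorem gives a fixed point.
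\end{proof}

\subsection{Nondegeneracy of the two-time distributions}

We need to know that the firing rates at different times cannot cancel one another. For finitely many times this is the linear independence of ridge functions with pairwise non-parallel directions, which is classically proved by differentiating with respect to the weights; see \cite{pinkus} and \cite[Lemma F.1]{du}. The next lemma is a version for a continuum of times. It is proved in Appendix \ref{app:ridge}.

\begin{lemma}\label{lem:ridge}
Let $\theta\in\Theta$, $V=V^\theta_\beta$ and $t\in(0,T]$. Suppose that $(V(u),V(v))$ is nondegenerate for all $0\le u<v<t$. Let $w$ be a bounded Borel function on $[0,t]$ that is continuous and nonzero on some open interval. If $\int_0^tw(u)S_\beta(V(u))\,du=0$ almost surely, then $S_\beta$ is almost everywhere equal to an affine function.
\end{lemma}

\begin{proposition}\label{prop:nondeg}
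Suppose that Assumption \ref{ass} holds. Let $\theta^*$ be a fixed point of $\G$ and $V=V^{\theta^*}$. Then $(V_\alpha(s),V_\alpha(t))$ is nondegenerate whenever $0\le s<t\le T$. Moreover there is $c_0>0$ such that, for all such $s,t$, all $\alpha$ and all $a\in\R^2$,
\begin{equation}\label{eq:nondeg}
\Var\big(a_1V_\alpha(s)+a_2V_\alpha(t)\big)\ge c_0\norm{w}_{L^1}^2,\qquad\text{where }\ w=a_1g_\alpha(s,\cdot)+a_2g_\alpha(t,\cdot).
\end{equation}
\end{proposition}

\begin{proof}
We use two properties of $g_\alpha$. First, it is bounded and
\begin{equation}\label{eq:glip}
\norm{g_\alpha(t,\cdot)-g_\alpha(s,\cdot)}_{L^1}\le K|t-s|.
\end{equation}
Second, $g_\alpha(t,u)>0$ when $t-u>0$ is small enough. Indeed, by the companion structure, $\partial_t^{l-1}g_\alpha(t,u)=e_l^T\Phi_\alpha(t,u)e_k$ for $u<t$ and $l\le k$. At $t=u$ the right-hand side is $0$ for $l<k$ and $1$ for $l=k$.

\emph{Step 1: populations satisfying 4(b).} The variable $a_1\Xi_\alpha(s)+a_2\Xi_\alpha(t)$ has the form $\int x(u)^TF_\alpha(u)\,dW_\alpha(u)$ with $x_k=w$. Its variance is therefore at least $\lambda^2\norm{w}_{L^2}^2\ge\lambda^2T^{-1}\norm{w}_{L^1}^2$, which gives \eqref{eq:nondeg}. If the left-hand side of \eqref{eq:nondeg} vanishes, then $w=0$ almost everywhere. Since $w=a_2g_\alpha(t,\cdot)$ on $(s,t)$, we get $a_2=0$, and then $a_1=0$ by \eqref{eq:q0}.

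\emph{Step 2: populations satisfying 4(a), close times.} Let $\tilde V$ be the process $V_\alpha-\Xi_\alpha$ minus its mean, and $\tilde U=U_\alpha-\E U_\alpha$. Since $\theta^*$ is continuous, $\tilde U$ is mean-square continuous and $\tilde V$ is mean-square $C^1$. We claim that $(\tilde V(t),\tilde V'(t))$ is nondegenerate for every $t$.

If $k\ge2$, the contribution of $Z_\alpha$ to this pair consists of the first two coordinates of $\Phi_\alpha(t,0)(Z_\alpha-\E Z_\alpha)$, which are nondegenerate. If $k=1$, then $\tilde V'=L_\alpha\tilde V+\tilde U$, so it suffices to consider $(\tilde V(t),\tilde U(t))$. Suppose that $a_1\tilde V(t)+a_2\tilde U(t)=0$. Taking the covariance with $Z_\alpha$ gives $a_1=0$. With $\beta$ as in 4(a), we have $\Var\tilde U(t)\ge\sigma_{\alpha\beta}^2\E S_\beta(V_\beta(t))^2>0$, because $V_\beta(t)$ has a positive density and $S_\beta$ is not almost everywhere zero. Hence $a_2=0$, and the claim is proved.

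The covariance matrix of $\big(\tilde V(s),(\tilde V(t)-\tilde V(s))/(t-s)\big)$ thus extends continuously to $s=t$, where it is invertible. By compactness there is $h>0$ such that, for $0<t-s\le h$,
\[
\Var\big(a_1V_\alpha(s)+a_2V_\alpha(t)\big)\ge\Var\big(a_1\tilde V(s)+a_2\tilde V(t)\big)\ge c\big((a_1+a_2)^2+a_2^2(t-s)^2\big).
\]
By \eqref{eq:glip}, $\norm{w}_{L^1}\le K(|a_1+a_2|+|a_2|(t-s))$. Both assertions follow for $t-s\le h$. We take the same $h$ for all these populations.

\emph{Step 3: populations satisfying 4(a), distant times.} Suppose that some pair $(V_\alpha(s),V_\alpha(t))$ with $s<t$ is degenerate. By Steps 1 and 2, $\alpha$ satisfies 4(a) and $t-s\ge h$. The set of such triples $(\alpha,s,t)$ is therefore compact. Choose one with $t$ minimal. Then, in every population, all pairs of distinct times in $[0,t)$ are nondegenerate.

Take $a\ne0$ with $\Var(a_1V_\alpha(s)+a_2V_\alpha(t))=0$. By \eqref{eq:q0}, $a_2\ne0$, so $w$ is continuous and nonzero on an open interval with right endpoint $t$. With $\beta$ as in 4(a), equations \eqref{eq:U}--\eqref{eq:V} give
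\[
0\ \ge\ \sigma_{\alpha\beta}^2\iint w(u)w(v)\Delta^*_\beta(u,v)\,du\,dv=\sigma_{\alpha\beta}^2\,\E\Big(\int_0^tw(u)S_\beta(V_\beta(u))\,du\Big)^2 .
\]
By Lemma \ref{lem:ridge}, $S_\beta$ is affine, a contradiction.

So no pair is degenerate. On the compact set $\{t-s\ge h\}$ the variance in \eqref{eq:nondeg} is then at least $c|a|^2$, while $\norm{w}_{L^1}\le K|a|$.
\end{proof}

\subsection{Contraction towards a solution}

The next estimate uses the nondegeneracy of the fixed point only. The two-time distributions of the process compared with it may be degenerate.

\begin{proposition}\label{prop:contract}
Suppose that Assumption \ref{ass} holds, and let $\theta^*$ be a fixed point of $\G$. For every $A\ge K_0$ and $\eta>0$ there is $K_\eta>0$ such that, for all $\theta\in\Theta_A$ and $t\le T$,
\begin{equation}\label{eq:contract}
\norm{\G\theta-\theta^*}_t\le\eta\,\norm{\theta-\theta^*}_t+K_\eta\int_0^t\norm{\theta-\theta^*}_u\,du .
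\end{equation}
\end{proposition}

\begin{proof}
For $t=0$ the left-hand side vanishes. Let $t>0$, and fix $\alpha$ and $0\le s_1<s_2\le t$. Let $\pi=(\mu,\Sigma)$ and $\pi'=(\mu',\Sigma')$ be the parameters of $(V_\alpha(s_1),V_\alpha(s_2))$ for $\theta^*$ and for $\theta$ respectively. For $a\in\R^2$, the function $w=a_1g_\alpha(s_1,\cdot)+a_2g_\alpha(s_2,\cdot)$ is supported in $[0,t]$, and
\begin{align*}
a\cdot(\mu'-\mu)&=\sum_\beta\Jb_{\alpha\beta}\int w(u)(m_\beta-m^*_\beta)(u)\,du,\\
a^T(\Sigma'-\Sigma)a&=\sum_\beta\sigma^2_{\alpha\beta}\iint w(u)w(v)(\Delta_\beta-\Delta_\beta^*)(u,v)\,du\,dv .
\end{align*}
We draw two consequences. Since $g_\alpha$ is bounded and $|(\Delta_\beta-\Delta^*_\beta)(u,v)|\le\norm{\theta-\theta^*}_{u\vee v}$,
\begin{equation}\label{eq:absolute}
|\pi'-\pi|\le K\int_0^t\norm{\theta-\theta^*}_u\,du .
\end{equation}
Also, the two expressions are bounded in absolute value by $K\norm{\theta-\theta^*}_t\norm{w}_{L^1}$ and $K\norm{\theta-\theta^*}_t\norm{w}^2_{L^1}$ respectively. By Proposition \ref{prop:nondeg}, $\Sigma$ is invertible and \eqref{eq:relative} holds with
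\begin{equation}\label{eq:delta}
\delta=K\norm{\theta-\theta^*}_t ,
\end{equation}
where $K$ does not depend on $s_1,s_2$.

Let $f_1\in\{1,S_\alpha\}$ and $f_2=S_\alpha$. Given $\eta'\in(0,1)$, write $f_i=\varphi_i+r_i$ with $\varphi_i\in C_c^\infty$ and $[r_i]\le\eta'$. Then
\[
H(f_1,f_2;\cdot)=H(\varphi_1,\varphi_2;\cdot)+H(r_1,f_2;\cdot)+H(\varphi_1,r_2;\cdot).
\]
Apply Lemma \ref{lem:gauss}(i) and \eqref{eq:absolute} to the first term, and Lemma \ref{lem:gauss}(iii) and \eqref{eq:delta} to the other two. Since $[\varphi_1]\le[f_1]+1$, we obtain
\[
|H(f_1,f_2;\pi')-H(f_1,f_2;\pi)|\le K(\eta')\int_0^t\norm{\theta-\theta^*}_u\,du+K\eta'\norm{\theta-\theta^*}_t,
\]
with $K$ independent of $\eta'$. Choose $\eta'$ so that $K\eta'\le\eta$. The components of $\G\theta$ and $\theta^*$ are continuous, so the bound extends to $s_1=s_2$. Taking the supremum gives \eqref{eq:contract}.
\end{proof}

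\subsection{Well-posedness of the mean-field equations}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] The mean-field equations \eqref{eq:mfe}--\eqref{eq:closure} have a unique solution $X^*=X^{\theta^*}$ on $[0,T]$. It is Gaussian.
\item[(ii)] For every $\theta\in\Theta$ and every $r>0$ there is a constant $K$ such that
\[
\norm{\G^n\theta-\theta^*}_T\le Kr^n\qquad\text{for all }n\ge0 .
\]
The means and covariances of $X^{\G^n\theta}$ converge uniformly at the same rate, and $X^{\G^n\theta}$ converges in law to $X^*$.
\item[(iii)] For every $A\ge K_0$ there is $K_A$ such that
\begin{equation}\label{eq:residual}
\norm{\theta-\theta^*}_T\le K_A\norm{\theta-\G\theta}_T\qquad\text{for all }\theta\in\Theta_A .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta^*$ be a fixed point given by Proposition \ref{prop:exist}. Fix $A$ and $\eta$, put $\kappa=K_\eta/\eta$, and use the usual exponentially weighted norm $\norm{\theta}_{(\kappa)}=\sup_{t\le T}e^{-\kappa t}\norm{\theta}_t$. It is equivalent to $\norm{\cdot}_T$. By \eqref{eq:contract},
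\[
\norm{\G\theta-\theta^*}_{(\kappa)}\le2\eta\,\norm{\theta-\theta^*}_{(\kappa)}\qquad\text{for all }\theta\in\Theta_A .
\]
For $\eta=1/4$ the triangle inequality gives $\norm{\theta-\theta^*}_{(\kappa)}\le2\norm{\theta-\G\theta}_{(\kappa)}$. This proves (iii), and hence (i).

For (ii), choose $A$ with $\theta\in\Theta_A$, take $\eta=r/2$ and iterate, using $\G\Theta_A\subset\Theta_A$. The mean and covariance of $X^\theta$ are Lipschitz functions of $\theta$ for the uniform norm. Convergence in law follows from tightness.
\end{proof}

\begin{corollary}\label{cor:stable}
Suppose that Assumption \ref{ass} holds. Let $S^{(n)}_\alpha\to S_\alpha$ in $L^2_{\rm loc}$ with $\sup_n\norm{S_\alpha^{(n)}}_*<\infty$, and let $F_\alpha^{(n)}$ be bounded Borel functions converging uniformly to $F_\alpha$. Let $X^{(n)}$ be any solution of the equations with $S^{(n)},F^{(n)}$ in place of $S,F$. Then $X^{(n)}$ converges in law to $X^*$.
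\end{corollary}

\begin{proof}
Let $\G_n$ be the perturbed map and $\theta_n$ its fixed point associated with $X^{(n)}$. The constants $q_0,K_0,R$ can be chosen independently of $n$, so $\theta_n\in\Theta_{K_0}$. The hypotheses give $[S_\alpha^{(n)}-S_\alpha]\to0$, and the covariances of the noise terms converge uniformly. By \eqref{eq:Hbound} and Lemma \ref{lem:gauss}(ii),
\begin{equation}\label{eq:maps}
\sup_{\theta\in\Theta_A}\norm{\G_n\theta-\G\theta}_T\to0\qquad\text{for every }A\ge K_0.
\end{equation}
Thus $\norm{\theta_n-\G\theta_n}_T\to0$, and $\theta_n\to\theta^*$ by \eqref{eq:residual}. The means and covariances converge, and the tightness bound is uniform in $n$.
\end{proof}

\subsection*{Conclusion}
Under Assumption \ref{ass}, the iteration of \cite{ftc} converges from every starting point in $\Theta$, with or without noise, and the error is controlled by the residual. One may also smooth the rate functions and add a little noise. The result tends to the same limit whatever the relative speed at which the two regularizations are removed.

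\section{Convergence of the network with vanishing noise}\label{sec:network}

A finite network with discontinuous rates and no noise is a differential equation for which the classical existence and uniqueness theory does not apply. We therefore give it a small noise and let the noise vanish as the network grows. Let $p(i)$ be the population of neuron $i\le N$, and assume that $N_\alpha/N$ has a positive limit for each $\alpha$. The network equations are
\begin{equation}\label{eq:network}
dX_i=\Big(L_{p(i)}X_i+\Big(\sum_{j=1}^NJ_{ij}s_j(t)+I_{p(i)}(t)\Big)e_k\Big)dt+\eps_Ne_k\,dB_i,\qquad s_j(t)=S_{p(j)}(e_1\cdot X_j(t)).
\end{equation}
The weights are as in Section \ref{sec:model}, $X_i(0)$ has the law of $Z_{p(i)}$, the $B_i$ are real Brownian motions, and all of these are independent. For bounded $S_\alpha$ and $\eps_N>0$, Girsanov's theorem gives, for each $J$, a weak solution that is unique in law.

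\begin{theorem}\label{thm:network}
Let the $S_\alpha$ be bounded Borel functions. Let $\eps_N>0$ satisfy $\eps_N\to\eps\in[0,\infty)$ and $N^{1/4}\eps_N\to\infty$. Suppose that Assumption \ref{ass} holds with $F_\alpha=\eps\,e_ke_k^T$, and let $X^*$ be the solution. Let $i_1,\dots,i_n$ be distinct neurons in fixed populations $\alpha_1,\dots,\alpha_n$. Under the joint law of the weights and the trajectories, $(X_{i_1},\dots,X_{i_n})$ converges in law to a vector of independent processes with the laws of $X^*_{\alpha_1},\dots,X^*_{\alpha_n}$.
\end{theorem}

The proof removes the outgoing connections of a few neurons, as in the cavity method \cite{mpv}. The cost is estimated by averaging a Girsanov density over the weights, as in \cite{bag}, and by the second moment computation for mixtures that is standard in statistics \cite{is}.

\begin{proof}
\emph{Step 1: removing outgoing connections.} Let $\mathsf P$ be the law under which the $X_i$ solve \eqref{eq:network} without the interaction term, with $J$ independent of them. For an $N\times N$ matrix $M$ put
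\[
\cE(M)=\exp\Big(\frac1{\eps_N}\int_0^TMs(t)\cdot dB(t)-\frac1{2\eps_N^2}\int_0^T|Ms(t)|^2dt\Big).
\]
Since $s$ is bounded, $\E_{\mathsf P}\cE(M)=1$. The law of the network is $Q=\cE(J)\mathsf P$.

Fix a set $\Lambda$ of $n$ neurons. Let $J^\circ$ be $J$ with the columns indexed by $\Lambda$ set to zero, let $\nu$ be the law of $J-J^\circ$, and let $Q^\circ=\cE(J^\circ)\mathsf P$. On the $\sigma$-algebra generated by $J^\circ$ and the trajectories, $Q$ has density $\rho=\cE(J^\circ)^{-1}\int\cE(J^\circ+M)\,\nu(dM)$ with respect to $Q^\circ$. Expanding the squares gives
\[
\frac{\cE(J^\circ+M)\,\cE(J^\circ+M')}{\cE(J^\circ)}=\cE(J^\circ+M+M')\exp\Big(\frac1{\eps_N^2}\int_0^TMs\cdot M's\,dt\Big).
\]
If $M$ and $M'$ vanish outside the columns in $\Lambda$, the last integral is at most $K\sum_{j,l\in\Lambda}|Y_{jl}|$, where $Y_{jl}=\sum_iM_{ij}M'_{il}$. This bound does not depend on the trajectories. Hence, with $M,M'$ independent of law $\nu$,
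\[
\E_{Q^\circ}\rho^2\le\E\exp\Big(K\eps_N^{-2}\sum_{j,l\in\Lambda}|Y_{jl}|\Big).
\]
The variables $NM_{ij}M'_{il}$, $i\le N$, are independent. Each is a product of two independent Gaussians with bounded variances and means $O(N^{-1/2})$. They are thus uniformly sub-exponential with means $O(1/N)$, and so $\E\exp(c\sqrt N|Y_{jl}|)\le K_1$ for some constants $c,K_1$. Put $\lambda_N=Kn^2/(c\,\eps_N^2\sqrt N)$, which tends to $0$. Once $\lambda_N\le1$, the inequalities of H\"older and Jensen give $\E_{Q^\circ}\rho^2\le K_1^{\lambda_N}$. Therefore
\begin{equation}\label{eq:tv}
\E_{Q^\circ}|\rho-1|\le(K_1^{\lambda_N}-1)^{1/2}\to0,\qquad\text{uniformly in }\Lambda .
\end{equation}

\emph{Step 2: the law under $Q^\circ$.} Let $\theta^N$ have the components
\[
m^N_\beta(t)=\frac1{N_\beta}\sum_{p(j)=\beta}s_j(t),\qquad\Delta^N_\beta(u,t)=\frac1{N_\beta}\sum_{p(j)=\beta}s_j(u)s_j(t).
\]
Let $\theta^\circ$ be defined by the same formulas with the terms $j\in\Lambda$ omitted. Both lie in a fixed $\Theta_A$, and $\norm{\theta^N-\theta^\circ}_T\le K/N$.

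Condition on the trajectories of the neurons outside $\Lambda$ and on the weights among them. The remaining part of $\cE(J^\circ)$ is a product over $i\in\Lambda$. Its $i$th factor involves only $B_i$ and the $i$th row of $J^\circ$, and it adds the input $\sum_{j\notin\Lambda}J_{ij}s_j$ to neuron $i$. This input is conditionally Gaussian, with the moments \eqref{eq:U} for $\theta^\circ$. Thus, under $Q^\circ$, the neurons of $\Lambda$ are conditionally independent, and neuron $i$ has the law of $X^{\theta^\circ}_{p(i)}$ with noise amplitude $\eps_N$.

\emph{Step 3: $\theta^N$ is an approximate fixed point.} Let $\G_N$ be the map with noise amplitude $\eps_N$. By \eqref{eq:maps} and Proposition \ref{prop:exist}, $\norm{\G_N\theta^\circ-\G\theta^N}_T$ is bounded by a deterministic sequence tending to $0$.

Fix $\beta,u,t$. For $j$ in population $\beta$, let $\psi_j$ be $s_j(u)s_j(t)$ minus the corresponding component of $\G\theta^N$. These variables are uniformly bounded. For $j\ne l$ take $\Lambda=\{j,l\}$. In $\E_Q[\psi_j\psi_l]$ we may replace $Q$ by $Q^\circ$ and $\G\theta^N$ by $\G_N\theta^\circ$, with an error that is $o(1)$ uniformly in $j,l,u,t$. The resulting expectation is zero by Step 2. Hence $\E_Q(N_\beta^{-1}\sum_j\psi_j)^2\to0$ uniformly in $u,t$. The same argument applies to $m^N_\beta$. It follows that $\norm{\theta^N-\G\theta^N}_{L^1}\to0$ in $Q$-probability.

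\emph{Step 4: conclusion.} Put $\tilde\theta^N=\G\theta^N\in\Theta_A$. By Step 3 and Proposition \ref{prop:exist}, $\norm{\tilde\theta^N-\G\tilde\theta^N}_T\to0$ in probability. By \eqref{eq:residual}, $\norm{\tilde\theta^N-\theta^*}_T\to0$, and so $\norm{\theta^N-\theta^*}_{L^1}\to0$, in $Q$-probability.

Now take $\Lambda=\{i_1,\dots,i_n\}$. By \eqref{eq:tv}, $\norm{\theta^\circ-\theta^*}_{L^1}\to0$ in $Q^\circ$-probability. The conditional laws found in Step 2 are uniformly tight Gaussian laws whose means and covariances converge in probability to those of the stated limit. This proves the convergence under $Q^\circ$, and \eqref{eq:tv} transfers it to $Q$.
\end{proof}

\section{Examples of non-uniqueness}\label{sec:examples}

In this section $k=1$ and $F=0$.

\subsection{The role of the initial condition: one population}

\begin{proposition}
Uniqueness can fail when conditions 1, 2 and 4 hold and $Z=0$.
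\end{proposition}

\begin{proof}
Take $P=1$, $L=-1$, $\Jb=I=0$, $\sigma=1$ and $S(x)=x_+^{1/2}$. Let $\xi$ be a standard Gaussian variable and $\kappa=(\E\xi_+)^{1/2}$. For any $t_*\in[0,T]$, the function $v(t)=\kappa^2(1-e^{-(t-t_*)_+/2})^2$ solves $v'=-v+\kappa\sqrt v$ with $v(0)=0$. Put $V=v\xi$ and $U=\kappa\sqrt v\,\xi$. Then $V'=-V+U$, the process $U$ is centered and Gaussian, and
\[
\E[U(s)U(t)]=\kappa^2\sqrt{v(s)v(t)}=\E[S(V(s))S(V(t))].
\]
Each $t_*$ gives a different solution.
\end{proof}

\subsection{The role of the random weights: two populations}

\begin{proposition}
Uniqueness can fail when conditions 1--3 hold, the rate functions are bounded, and condition 4 fails for just one population.
\end{proposition}

\begin{proof}
Take $P=2$, $L_\alpha=0$, and $Z_1,Z_2$ independent standard Gaussians. Let $\sigma_{21}=\Jb_{12}=1$, and let all other couplings vanish. Let
\[
S_1(x)=\begin{cases}(-1)^{\lfloor1/x\rfloor}&x>0,\\1&x\le0,\end{cases}\qquad S_2(x)=\cos x,\qquad I_1(t)=-e^{-(1+t^2)/2},\qquad I_2=0 .
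\]
Population 2 satisfies 4(a). We have $V_1=Z_1+y(t)$ with $y$ deterministic. Since $S_1^2=1$, the potential $V_2(t)$ is centered with variance $1+t^2-D_y(t)$, where
\[
D_y(t)=\frac12\int_0^t\!\!\int_0^t\E\big(S_1(Z_1+y(u))-S_1(Z_1+y(v))\big)^2du\,dv\in[0,t^2].
\]
The mean-field equations reduce to
\[
y'(t)=\Psi_y(t):=e^{-(1+t^2)/2}\big(e^{D_y(t)/2}-1\big),\qquad y(0)=0 .
\]
One solution is $y=0$. We construct another.

Let $0<h\le1/6$. If $n\ge2$ and $n(n+1)\le1/h$, then $S_1(x+h)\ne S_1(x)$ for $x\in(1/n-h,1/n)$. These intervals are disjoint, and there are at least $ch^{-1/2}$ of them. Hence
\[
\E\big(S_1(Z_1+a)-S_1(Z_1+a')\big)^2\ge c|a-a'|^{1/2}\qquad\text{for }a,a'\in[0,1/6].
\]
For $T\le1/6$, let $\mathcal Y$ be the set of functions on $[0,T]$ with $y(0)=0$ and $(t^7-s^7)/7\le y(t)-y(s)\le t-s$ for $s\le t$. It is a nonempty compact convex subset of $C([0,T])$. For $y\in\mathcal Y$,
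\[
1\ge\Psi_y(t)\ge\frac{D_y(t)}{2e}\ge c\int_0^t\!\!\int_0^t|u^7-v^7|^{1/2}du\,dv=c't^{11/2}.
\]
If $T$ is small, the right-hand side is at least $t^6$ on $[0,T]$. The map $y\mapsto\int_0^\cdot\Psi_y$ then sends $\mathcal Y$ into itself, and it is continuous by Lemma \ref{lem:gauss}(ii). Schauder's theorem gives a solution in $\mathcal Y$, and $0\notin\mathcal Y$.
\end{proof}

\section{Discussion}

The two examples separate the two sources of regularity. The Gaussian initial condition smooths the one-time distributions. By Proposition \ref{prop:exist} this suffices for existence, but by the second example it does not suffice for uniqueness. The interaction depends on two-time distributions, and these must be smoothed as well. In \cite{ftc} this is done by the external noise. Proposition \ref{prop:nondeg} shows that the random weights do it too.

Some restriction on growth is also needed for existence on arbitrary intervals. Take $P=k=1$, $L=I=0$, $\Jb=1$, $S(x)=x^2$ and $Z$ standard. The mean then satisfies $\mu'\ge1+\mu^2$, so it blows up by time $\pi/2$.

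Our arguments use the linearity of the filters and the Gaussian law of the initial condition, and Theorem \ref{thm:network} uses the Gaussian law of the weights. In those respects \cite{ft,touboul,ah,ccm} are more general. For smooth rates and nondegenerate noise, \cite{ftc} gives an explicit factorial rate for the iteration, whereas Theorem \ref{thm:main} asserts only that the rate is faster than geometric.

\section{Conclusion and further work}

Under Assumption \ref{ass}, the finite-time well-posedness theorem of \cite{ftc} holds without noise and without continuity of the rate functions. We leave two questions open.

\paragraph{Networks with less noise.} Theorem \ref{thm:network} does not cover $\eps_N=O(N^{-1/4})$. In particular it says nothing about generalized solutions of the finite network with no noise at all.

\paragraph{Long times.} The constant $c_0$ in Proposition \ref{prop:nondeg} comes from a compactness argument and depends on $T$. A quantitative version would be a first step towards the stationary problem with rough rate functions.

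\appendix

\section{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}

Let $\phi_q$ be the density of $\mathcal N(\mu,q)$. For $x,y\in[n,n+1]$ we have $(y-\mu)^2\le2(x-\mu)^2+2$ and $1+n^2\le3(1+y^2)$. Hence $\phi_q(x)\le\sqrt2\,e^{1/2q_0}\phi_{2q}(y)$, and
\[
\E S(Y)^2\le\norm{S}_*^2\sum_n(1+n^2)\sup_{[n,n+1]}\phi_q\le K\norm{S}_*^2\int(1+y^2)\phi_{2q}(y)\,dy=K\norm{S}^2_*(1+\mu^2+2q).
\]
This is the first claim. By \eqref{eq:U} and \eqref{eq:V},
\[
|\E V^\theta_\alpha(t)|\le K\Big(1+\int_0^tM(\theta,u)^{1/2}du\Big),\qquad
\Var V_\alpha^\theta(t)\le K\Big(1+\int_0^t\!\!\int_0^tM(\theta,u\vee v)\,du\,dv\Big).
\]
So $\E V_\alpha^\theta(t)^2\le K(1+\int_0^tM(\theta,u)\,du)$. By the Cauchy--Schwarz inequality, $M(\G\theta,t)\le\max_\alpha\sup_{u\le t}\E S_\alpha(V^\theta_\alpha(u))^2$. Together with the first claim and \eqref{eq:q0}, this gives \eqref{eq:apriori}.\qed

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

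(i) By Fourier inversion,
\[
H(f_1,f_2;\pi)=\frac1{4\pi^2}\int_{\R^2}\hat f_1(\omega_1)\hat f_2(\omega_2)\,e^{i\omega\cdot\mu-\omega^T\Sigma\omega/2}\,d\omega .
\]
The exponential is Lipschitz in $(\mu,\Sigma)\in\cP$ with constant $K(1+|\omega|^2)$, and the $\hat f_i$ decay rapidly.

(ii) By \eqref{eq:Hbound} and the density of $C_c^\infty$ in $\cH$, the function $H(f_1,f_2;\cdot)$ is a uniform limit of Lipschitz functions.

(iii) If $\delta>1/2$, the claim follows from \eqref{eq:Hbound}. Let $\delta\le1/2$. For $r\in[0,1]$ put $(\mu_r,\Sigma_r)=(1-r)(\mu,\Sigma)+r(\mu',\Sigma')\in\cP$. Then $\Sigma_r\ge\Sigma/2$. Let $\phi_r$ be the corresponding density, and set
\[
\xi=\Sigma_r^{-1/2}(y-\mu_r),\qquad d=\Sigma_r^{-1/2}(\mu'-\mu),\qquad B=\Sigma_r^{-1/2}(\Sigma'-\Sigma)\Sigma_r^{-1/2}.
\]
By \eqref{eq:relative}, $|d|\le\sqrt2\,\delta$ and $\norm{B}\le2\delta$. Therefore
\[
|\partial_r\log\phi_r(y)|=\Big|\xi\cdot d+\tfrac12(\xi^TB\xi-\operatorname{tr}B)\Big|\le K\delta(1+|\xi|^2).
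\]
Write $\E_r$ for the expectation under $\phi_r$. Integrating in $r$ and using the Cauchy--Schwarz inequality, we get
\[
|H(f_1,f_2;\pi')-H(f_1,f_2;\pi)|\le K\delta\int_0^1\prod_{i=1}^2\Big(\E_r\big[f_i(Y_i)^2(1+|\xi|^2)\big]\Big)^{1/2}dr .
\]
Under $\phi_r$ the vector $\xi$ is standard Gaussian, and $(Y_i-\mu_{r,i})/\sqrt{(\Sigma_r)_{ii}}$ is its component along a unit vector. The orthogonal component is independent of $Y_i$. Hence
\[
\E_r\big[1+|\xi|^2\,\big|\,Y_i\big]=2+\frac{(Y_i-\mu_{r,i})^2}{(\Sigma_r)_{ii}}\le K(1+Y_i^2).
\]
The claim follows from \eqref{eq:weight}.\qed

\section{Proof of Lemma \ref{lem:ridge}}\label{app:ridge}

Write $S=S_\beta$ and $v_u=V(u)-\E V(u)$. Let $\Gamma$ be the covariance matrix of $Z_\beta$ and $\zeta=\Gamma^{-1/2}(Z_\beta-\E Z_\beta)$. Let $\mathfrak H$ be the Hilbert space of centered Gaussian variables spanned by $\zeta_1,\dots,\zeta_k$ and the $v_u$, with $\langle h,h'\rangle=\E hh'$. The map $u\mapsto v_u$ is continuous. By \eqref{eq:V}, the vector
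\[
\ell_u=(\langle v_u,\zeta_i\rangle)_{i\le k}=\Gamma^{1/2}\gamma_\beta(u)
\]
is continuous in $u$ and never zero. Put $\hat v_u=v_u/|\ell_u|$.

Let $G_u(y)=\E S(V(u)+y)$. Differentiating the Gaussian density shows that $G_u$ is smooth, with derivatives jointly continuous in $(u,y)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:bounds} give $|G_u^{(n)}(y)|\le K_n(1+|y|)$ for all $n\ge0$. These bounds justify the differentiations under the integral sign below.

\emph{Step 1: shifting the process.} Multiply the hypothesis by $\exp(h-\langle h,h\rangle/2)$, with $h\in\mathfrak H$, and take expectations. This factor shifts $V(u)$ by $\langle v_u,h\rangle$, so
\[
\int_0^tw(u)\,G_u(\langle v_u,h\rangle)\,du=0\qquad\text{for all }h\in\mathfrak H .
\]
Let $n\ge0$, $h_1,\dots,h_{2n}\in\mathfrak H$ and $\Pi(v)=\prod_{j=1}^{2n}\langle v,h_j\rangle$. Take $h=x\cdot\zeta+\sum_jr_jh_j$ with $x\in\R^k$, and differentiate once in each $r_j$ at $r=0$. This gives
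\begin{equation}\label{eq:diff}
\int_0^tw(u)\,\Pi(v_u)\,G_u^{(2n)}(\ell_u\cdot x)\,du=0\qquad\text{for all }x\in\R^k .
\end{equation}

\emph{Step 2: making the order of the derivative independent of $n$.} Define
\[
f(x)=\int_0^tw(u)\,\Pi(\hat v_u)\,G_u(\ell_u\cdot x)\,du .
\]
The $n$th power of the Laplacian of $f$ is the left-hand side of \eqref{eq:diff}, so it vanishes. Also $|f(x)|\le K(1+|x|)$. Thus $f$ is a tempered distribution whose Fourier transform is supported at the origin, that is, a polynomial. By the growth bound it is affine. Its Laplacian therefore vanishes:
\begin{equation}\label{eq:annihilate}
\int_0^t\Pi(\hat v_u)\;w(u)\,|\ell_u|^2\,G_u''(\ell_u\cdot x)\,du=0 .
\end{equation}

\emph{Step 3: separating the times.} As $n$ and the $h_j$ vary, the functions $u\mapsto\Pi(\hat v_u)$ span a subalgebra of $C([0,t])$ containing the constants. If it does not separate two times $u\ne u'$, then $\langle\hat v_u,h\rangle^2=\langle\hat v_{u'},h\rangle^2$ for all $h$. In that case $\hat v_u=\pm\hat v_{u'}$, and $(V(u),V(u'))$ is degenerate. By hypothesis the algebra therefore separates the points of $[0,t)$, and at most one point $u_0<t$ is not separated from $t$. By the Stone--Weierstrass theorem, its closure contains every continuous function that vanishes at $t$, and at $u_0$ if $u_0$ exists. So \eqref{eq:annihilate} implies that, for each $x$,
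\[
w(u)\,G_u''(\ell_u\cdot x)=0\qquad\text{for almost every }u\in[0,t].
\]

By continuity, $G''_u(\ell_u\cdot x)=0$ for every $x$ and every $u$ in the open interval on which $w$ is continuous and nonzero. For such a $u$ we have $G''_u\equiv0$, because $\ell_u\ne0$. Thus the convolution of the tempered distribution $S''$ with a Gaussian density is zero. The Fourier transform of that density vanishes nowhere, so $S''=0$. Hence $S$ is almost everywhere equal to an affine function.\qed

\end{document}
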